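# Support points, qualification conditions and optimal value functions in incomplete normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Huong, An and Xu asked whether the normal qualification condition implies the metric one for two convex sets in a normed space, one of them being sequentially normally compact. For closed convex sets in a separable normed space, we show that this holds exactly when the space is complete. Without separability, completeness is no longer necessary: an infinite-dimensional Banach space of density at most the continuum has a dense hyperplane in which the implication holds for all closed convex sets if and only if it is not weakly compactly generated. The same equivalence is proved for the Bishop–Phelps theorem on support points, and for exact subdifferential formulas for convex optimal value functions with closed data and finite-dimensional parameters. The main step gives a criterion valid in every real Banach space: a bounded closed convex set is weakly compact if and only if its support points can be covered by countably many weakly compact sets. If one of the two convex sets is closed and compactly epi-Lipschitzian, the implication holds in every normed space.

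**Keywords** Qualification conditions · Incomplete normed spaces · Support points · Weak compactness · Weakly compactly generated spaces · Optimal value functions

**Mathematics Subject Classification (2020)** 46B20 · 46B26 · 49J52 · 49J53 · 90C25 · 90C31

## 1 Introduction

Subgradients of the *optimal value function* of a convex program can be computed from the data once an intersection rule for normal cones is available. Huong, An and Xu [12] showed that a *metric qualification condition*, an inequality between distance functions, yields such a computation in arbitrary normed spaces. They thereby removed the completeness and closedness assumptions of An and Jourani [2].

The metric condition involves the distance to the intersection of the two sets, so it is usually verified through the *normal qualification condition*, which involves only their normal cones at one point. This passage was justified by Ngai and Théra [18] for closed sets in Asplund spaces when one set is *sequentially normally compact* (SNC). It was justified by Henrion and Jourani [11] for closed convex sets in Banach spaces when one set is *compactly epi-Lipschitzian* (CEL). Both proofs use completeness. Whether the result of Ngai and Théra has a counterpart for convex sets in normed spaces is posed as an open question in [12, after Proposition 3.9].

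The question leads to an older one. Normal cones can control a set only if the set has enough nonzero normals. In Banach spaces these are supplied by the theorem of Bishop and Phelps [4] that *support points* are dense in the boundary of every closed convex set. In incomplete spaces, closed convex sets without support points were found by Klee [15] and studied by Borwein and Tingley [6]. Answering questions of these authors, Fonf [10] constructed such a set in every incomplete *separable* normed space. One might therefore expect completeness to be indispensable.

We show that it is not, and that for dense hyperplanes the deciding property is weak compact generation of the completion. Let $E$ be an infinite-dimensional Banach space. If $E$ is weakly compactly generated (WCG), then the Bishop–Phelps theorem, the implication in question and the resulting formulas for optimal value functions fail in *every* proper dense subspace of at most countable codimension. If $E$ is not WCG and has density at most the continuum, then all three hold in *some* dense hyperplane, for closed convex data and, in the last case, finite-dimensional parameters (Theorems 4.3 and 5.2). The second statement covers $\ell_\infty$, $L_\infty[0,1]$ and the space of Radon measures on $[0,1]$. We also show that completeness can be removed altogether from the result of Henrion and Jourani (Theorem 4.1).

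The main new tool is Proposition 3.1. It shows that the support points of a bounded closed convex set which is not weakly compact contain large *closed* sets. This gives a characterization of weak compactness by support points (Theorem 3.1), to be compared with that of James [13] by support functionals. A hyperplane meeting all these closed sets is then obtained by the transfinite method of Bernstein [3]. This last step uses the axiom of choice but no further set-theoretic hypothesis, and it is the only place where the bound on the density enters. We do not classify all normed spaces; see Remark 4.2.

Section 2 fixes the notation and lists the results that we quote. Section 3 studies support points. Qualification conditions are treated in Section 4, and optimal value functions in Section 5.

## 2 Preliminaries

All spaces are real. The letter $E$ always denotes a Banach space. When a normed space $X$ is under discussion, $E$ is its completion and $X^*$ is identified with $E^*$. On bounded subsets of $E^*$, the weak* topology coincides with the topology of pointwise convergence on $X$. We write $\mathbb B_X$ for the closed unit ball, $\mathbb B(x,r)$ for an open ball, and $\mathrm{cl}^*$ for the weak* closure.

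For $\Omega\subset X$, the closure of $\Omega$ in $E$ is denoted by $\widehat\Omega$, and
$$\sigma_\Omega(x^*):=\sup_{x\in\Omega}\langle x^*,x\rangle,\qquad |x^*|_\Omega:=\sup_{x\in\Omega}|\langle x^*,x\rangle| .$$
Dimension and codimension are algebraic, and a *hyperplane* is a linear subspace of codimension one. The *density* of a space is the least cardinality of a dense subset, and $\mathfrak c$ is the cardinality of $\mathbb R$.

**Definition 2.1** The *normal cone* to a convex set $\Omega\subset X$ at $\bar x\in\Omega$ is
$$N(\bar x;\Omega):=\{x^*\in X^*\mid \langle x^*,x-\bar x\rangle\le 0\ \ \forall x\in\Omega\}.$$
The point $\bar x$ is a *support point* of $\Omega$ if $N(\bar x;\Omega)\ne\{0\}$. A nonempty convex set without support points is called *supportless*.

The normal cone does not change if $\Omega$ is intersected with a ball having $\bar x$ in its interior. Also, $N(\bar x;\Omega)=N(\bar x;\widehat\Omega)$, and $\Omega=\widehat\Omega\cap X$ when $\Omega$ is closed in $X$. We use these facts without comment.

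**Definition 2.2** (See [12, Section 3]) Let $C,D\subset X$ be convex and $\bar x\in C\cap D$. The *normal qualification condition* at $\bar x$ is
$$N(\bar x;C)\cap\big(-N(\bar x;D)\big)=\{0\}.\tag{$Q_0$}$$
The *metric qualification condition* at $\bar x$ requires that, for some $a,r>0$,
$$d(x,C\cap D)\le a\,d(x,C)+a\,d(x,D)\qquad\forall x\in\mathbb B(\bar x,r).\tag{$Q_1$}$$

**Definition 2.3** (See [5, 12]) Let $\Omega\subset X$ be convex and $\bar x\in\Omega$.

(i) $\Omega$ is *SNC* at $\bar x$ if $\|x_k^*\|\to0$ whenever $x_k\in\Omega$, $x_k\to\bar x$, $x_k^*\in N(x_k;\Omega)$, and $x_k^*\to0$ pointwise on $X$.

(ii) $\Omega$ is *CEL* at $\bar x$ if there are a compact set $K\subset X$ and $\delta>0$ such that
$$\Omega\cap\mathbb B(\bar x,\delta)+t\delta\mathbb B_X\subset\Omega+tK\qquad\forall t\in(0,\delta).$$

By normalization, the SNC property fails exactly when there is a weak* null sequence of *unit* normals at points of $\Omega$ tending to $\bar x$. The CEL property implies the SNC property, and the converse is false in general; see [9].

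**Definition 2.4** A Banach space is *WCG* if it is the closed linear span of a weakly compact set. A family $(u_i)_{i\in I}$ in a normed space is *weakly null* if the set $\{i\in I\mid |\langle x^*,u_i\rangle|\ge\varepsilon\}$ is finite for every $x^*$ and every $\varepsilon>0$.

Weakly null families are bounded by the uniform boundedness principle. Separable Banach spaces and reflexive spaces are WCG. A nonseparable dual of a separable space has density at most $\mathfrak c$ and is not WCG, because its weakly compact subsets are separable.

We will use the following known results.

**Proposition 2.1** (See [4, 7, 8]) *Let $W\subset E$ be closed and convex.*

(i) *The support points of $W$ are dense in its boundary.*

(ii) *If $y\in W$, $\kappa>0$ and $\sigma_W(h^*)\le\langle h^*,y\rangle+\kappa$, then there are $x\in W$ and $x^*\in N(x;W)$ with*
$$\|x-y\|\le\sqrt\kappa,\qquad \|x^*-h^*\|\le\sqrt\kappa,\qquad \langle h^*,x\rangle\ge\langle h^*,y\rangle .$$

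Assertion (ii), including its last inequality, results from Ekeland's principle applied to $-h^*$ on $W$ and the convex sum rule.

**Proposition 2.2** (Amir and Lindenstrauss [1]) *Every WCG Banach space contains a weakly null family with dense linear span.*

**Proposition 2.3** (Josefson [14], Nissenzweig [19]) *The dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors.*

**Proposition 2.4** (See [12, Theorem 3.5]) *If convex subsets $C,D$ of a normed space satisfy $(Q_1)$ at $\bar x$, then*
$$N(\bar x;C\cap D)=N(\bar x;C)+N(\bar x;D).\tag{2.1}$$

## 3 Support points of closed convex sets

### 3.1 Support points and weak compactness

Throughout this subsection, $W\subset E$ is a bounded closed convex set which is not weakly compact. Its weak* closure in $E^{**}$ then contains a point $z\notin E$, which we fix. Put
$$m:=\frac{2}{d(z,E)},\qquad \gamma(x^*):=\sigma_W(x^*)-\langle z,x^*\rangle\quad(x^*\in E^*).$$
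The function $\gamma$ is nonnegative. It is Lipschitz continuous with modulus $\Delta:=\operatorname{diam}W$, since $\|w-z\|\le\Delta$ for all $w\in W$.

As in [13], we use functionals that are large at $z$ and small on a prescribed subset of $E$.

**Lemma 3.1** *For every weakly compact set $K\subset E$ and every $\delta>0$, there is $u^*\in E^*$ with $\|u^*\|\le m$, $\langle z,u^*\rangle=1$ and $|u^*|_K\le\delta$.*

*Proof* The closed absolutely convex hull $K'$ of $K$ is weakly compact by Krein's theorem. Hence $\delta^{-1}K'+m^{-1}\mathbb B_{E^{**}}$ is a weak* compact convex subset of $E^{**}$, and it does not contain $z$. Strict separation and normalization give $u^*\in E^*$ with $\delta^{-1}|u^*|_K+m^{-1}\|u^*\|<\langle z,u^*\rangle=1$. $\square$

The idea of the next proposition is to tilt a normal vector by such a functional until the point of support has to move. A single tilt need not be small. However, it lowers $\gamma$ by almost its own size, so any number of successive tilts has bounded total size.

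**Proposition 3.1** *Let $G\subset E^*$ be a nonempty bounded convex set with $\langle z,u^*\rangle\ge1$ for all $u^*\in G$. Let $x_0\in W$, $x_0^*\in N(x_0;W)$, $\varepsilon>0$, and $\tau:=\gamma(x_0^*)+\varepsilon$. Then there is a nonempty closed set $T\subset W\cap(x_0+\varepsilon\mathbb B_E)$ with the following properties:*

(i) *for every $x\in T$, there are $x^*\in N(x;W)$, $t\in[0,\tau]$ and $u^*\in\mathrm{cl}^*G$ such that $\|x^*-x_0^*-tu^*\|\le\varepsilon$;*

(ii) *$\inf_{u^*\in G}|u^*|_K>0$ for every nonempty relatively open subset $K$ of $T$.*

*Proof* Let $S$ consist of the points $x\in W\cap\mathbb B(x_0,\varepsilon)$ for which there exist $x^*\in N(x;W)$, $t\ge0$ and $u^*\in G$ with
$$\|x^*-x_0^*-tu^*\|<\varepsilon\qquad\text{and}\qquad t+\gamma(x^*)<\tau .\tag{3.1}$$
Then $x_0\in S$. Let $T$ be the closure of $S$.

[*Proof of (i)*] Let $x_n\in S$ converge to $x$. The corresponding triples $(x_n^*,t_n,u_n^*)$ are bounded, because $0\le t_n<\tau$. Take a weak* cluster point $(x^*,t,u^*)$. As $x_n\to x$ in norm, we have $x^*\in N(x;W)$. The required estimate follows from the weak* lower semicontinuity of the norm.

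[*Proof of (ii)*] Suppose that $U$ is open, $K:=T\cap U$ is nonempty, and $\inf_{u^*\in G}|u^*|_K=0$. Take $x\in S\cap U$ and a triple $(x^*,t,u^*)$ as in (3.1). Choose $\rho>0$ with $x+2\rho\mathbb B_E\subset U\cap\mathbb B(x_0,\varepsilon)$, and $\lambda\in(0,1]$ with $\lambda\Delta\le\rho$. Next choose $\kappa\in(0,1)$ so small that $\sqrt\kappa\le\rho$ and
$$\|x^*-x_0^*-tu^*\|+\sqrt\kappa<\varepsilon,\qquad t+\gamma(x^*)+2\kappa+\Delta\sqrt\kappa<\tau .\tag{3.2}$$
Finally, choose $\delta\in(0,1/2)$ with $8\delta(\gamma(x^*)+1)<\lambda\kappa$, and $v^*\in G$ with $|v^*|_K\le\delta$.

The function $\theta(s):=\sigma_W(x^*+sv^*)-\langle x^*+sv^*,x\rangle$ is continuous, and $\theta(0)=0$. Since $x\in K$, for $s\ge0$ we have
$$\begin{aligned}0\le\gamma(x^*+sv^*)&=\theta(s)+\gamma(x^*)+s\big(\langle v^*,x\rangle-\langle z,v^*\rangle\big)\\&\le\theta(s)+\gamma(x^*)-(1-\delta)s .\end{aligned}\tag{3.3}$$
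Thus $\theta(s)\to\infty$ as $s\to\infty$, and we can fix $s>0$ with $\theta(s)=\kappa$. By (3.3), $s\le2(\gamma(x^*)+1)$, so that
$$2\delta s<\lambda\kappa/2 .\tag{3.4}$$

Put $h^*:=x^*+sv^*$. Pick $w\in W$ with $\langle h^*,w-x\rangle\ge\kappa/2$, and let $y:=x+\lambda(w-x)\in W$. Then $\langle h^*,y-x\rangle\ge\lambda\kappa/2$ and $\sigma_W(h^*)\le\langle h^*,y\rangle+\kappa$. Proposition 2.1(ii) gives $\tilde x\in W$ and $\tilde x^*\in N(\tilde x;W)$ with
$$\|\tilde x-x\|\le2\rho,\qquad\|\tilde x^*-h^*\|\le\sqrt\kappa,\qquad\langle h^*,\tilde x-x\rangle\ge\lambda\kappa/2 .\tag{3.5}$$
Set $\tilde t:=t+s$ and $\tilde u^*:=(tu^*+sv^*)/\tilde t\in G$. By (3.2) and (3.5), $\|\tilde x^*-x_0^*-\tilde t\tilde u^*\|<\varepsilon$. Moreover, (3.2)–(3.5) give
$$\tilde t+\gamma(\tilde x^*)\le t+s+\gamma(h^*)+\Delta\sqrt\kappa\le t+\gamma(x^*)+\kappa+\delta s+\Delta\sqrt\kappa<\tau .$$
Hence $\tilde x\in S\cap U\subset K$. As $x^*\in N(x;W)$, it follows that
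$$\langle h^*,\tilde x-x\rangle\le s\langle v^*,\tilde x-x\rangle\le2\delta s .$$
This contradicts (3.4) and (3.5). $\square$

**Theorem 3.1** *Let $W$ be a bounded closed convex subset of a Banach space, and suppose that $W$ is not weakly compact. Then every neighborhood of a boundary point of $W$ contains a nonempty closed set $T$ of support points of $W$ such that no nonempty relatively open subset of $T$ is relatively weakly compact.*

*Consequently, a bounded closed convex subset of a Banach space is weakly compact if and only if its support points can be covered by countably many weakly compact sets.*

*Proof* By Proposition 2.1(i), the given neighborhood contains a ball $x_0+\varepsilon\mathbb B_E$, where $0<\varepsilon<1/4$ and $x_0$ is a support point. Take a unit normal $x_0^*\in N(x_0;W)$ and a unit vector $e$ with $\langle x_0^*,e\rangle>1/2$. Put $\tau:=\gamma(x_0^*)+\varepsilon$ and
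$$G:=\{u^*\in E^*\mid\|u^*\|\le m,\ \langle z,u^*\rangle\ge1,\ |\langle u^*,e\rangle|\le\varepsilon/\tau\}.$$
Lemma 3.1, applied to $K\cup\{e\}$, shows that $G\neq\emptyset$ and $\inf_{u^*\in G}|u^*|_K=0$ for every weakly compact set $K$.

Let $T$ be given by Proposition 3.1. The normals in its assertion (i) satisfy $\langle x^*,e\rangle>1/2-2\varepsilon>0$, so $T$ consists of support points. Its assertion (ii) completes the proof of the first statement.

Every weakly compact set meets $T$ in a closed nowhere dense subset of $T$. By the Baire theorem, countably many such sets cannot cover $T$. This proves the nontrivial half of the second statement. $\square$

### 3.2 The Bishop–Phelps theorem in dense hyperplanes

**Definition 3.1** A nonempty set $T\subset E$ is *nowhere finite-dimensional* if none of its nonempty relatively open subsets lies in a finite-dimensional subspace. A linear subspace of an infinite-dimensional Banach space $E$ is a *Bernstein subspace* if it meets every closed nowhere finite-dimensional subset of $E$.

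The set $T$ of Theorem 3.1 is nowhere finite-dimensional. So is every infinite-dimensional convex set, because a nonempty relatively open subset of a convex set has the same affine hull as the whole set.

**Lemma 3.2** *Let $X$ be a Bernstein subspace of $E$.*

(i) *$X\cap T$ is dense in $T$ for every closed nowhere finite-dimensional set $T$. In particular, $X$ is dense in $E$.*

(ii) *$\mathbb R^n\times X$ is a Bernstein subspace of $\mathbb R^n\times E$.*

*Proof* If an open ball meets $T$, then the closure of their intersection is nowhere finite-dimensional. This gives (i). It also shows that in (ii) we need only consider bounded closed nowhere finite-dimensional sets $T\subset\mathbb R^n\times E$.

The projection of such a set to $E$ is closed, since bounded subsets of $\mathbb R^n$ are relatively compact. It is nowhere finite-dimensional, since the preimage of a finite-dimensional subspace is finite-dimensional. Hence it meets $X$. $\square$

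The next proof combines the construction of independent perfect sets of Mycielski [17] with the diagonal argument of Bernstein [3].

**Proposition 3.2** *Every infinite-dimensional Banach space $E$ of density at most $\mathfrak c$ has a hyperplane which is a Bernstein subspace.*

*Proof* We first show that each closed nowhere finite-dimensional set $T$ contains a compact linearly independent set of cardinality $\mathfrak c$. We construct closed balls $B_\nu$, $\nu\in\{0,1\}^n$, with centers in $T$ and positive radii at most $2^{-n}$. They will satisfy $B_{\nu0}\cup B_{\nu1}\subset B_\nu$, and any $2^n$ vectors taken one from each ball of level $n$ will be linearly independent.

At level $0$, take a ball not containing the origin. Given level $n$, choose the $2^{n+1}$ new centers one after another, each in the appropriate set $T\cap\operatorname{int}B_\nu$ and outside the span of the preceding new centers. Linear independence of a finite tuple is an open condition, so sufficiently small radii will do. The points determined by the infinite branches form the required set.

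The space $E$ has cardinality $\mathfrak c$. It has only $\mathfrak c$ compact subsets, because they are separable. List its compact linearly independent subsets of cardinality $\mathfrak c$ as $(K_\alpha)_{\alpha<\mathfrak c}$, and fix $e\ne0$. By transfinite recursion, choose
$$x_\alpha\in K_\alpha\setminus\operatorname{span}\big(\{e\}\cup\{x_\beta\mid\beta<\alpha\}\big).$$
This is possible because the span has dimension less than $\mathfrak c$. The vectors $e$ and $x_\alpha$, $\alpha<\mathfrak c$, are linearly independent. So some hyperplane contains all the $x_\alpha$, and it is a Bernstein subspace. $\square$

**Theorem 3.2** *Let $X$ be a Bernstein subspace of a Banach space $E$ which is not WCG. Then the support points of every closed convex subset $C$ of $X$ are dense in the boundary of $C$ relative to $X$.*

*Proof* After a translation, let the boundary point in question be $0$, and put $W:=\widehat C\cap\mathbb B_E$. If $W$ is weakly compact, then its span is not dense in $E$. Some nonzero functional then vanishes on $W$, hence on $C$, and $0$ is a support point.

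Suppose that $W$ is not weakly compact. Since $W\cap X\subset C$, the origin is a boundary point of $W$. For $r\in(0,1)$, Theorem 3.1 gives a closed nowhere finite-dimensional set $T\subset\mathbb B(0,r)$ of support points of $W$. The set $T\cap X$ is nonempty, and its elements are support points of $C$. $\square$

### 3.3 Supportless sets

For separable spaces, the following proposition is contained in the theorem of Fonf [10]. Earlier constructions of supportless sets appear in [6, 15].

**Proposition 3.3** *Let $X$ be an incomplete normed space containing a weakly null family with dense linear span. Then $X$ contains a bounded closed convex supportless set.*

*Proof* Fix $p\in E\setminus X$ and $p_n\in X$ with $\|p-p_n\|\le4^{-n}$ for $n\ge1$. Put $p_0:=0$ and $w_n:=2^n(p_n-p_{n-1})$. Then $w_n\in X$ and $\|w_n\|\to0$. Adjoining the $w_n$ to the given family, we obtain a weakly null family $(u_i)_{i\in I}$ in $X$. Let
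$$P:=\Big\{\sum_{i\in I}a_iu_i\ \Big|\ \sum_{i\in I}|a_i|\le1\Big\}\subset E .$$
The map $a\mapsto\sum a_iu_i$ from $\ell_1(I)=c_0(I)^*$ to $E$ is weak*-to-weak continuous. Hence $P$ is convex and weakly compact. Finite sums show that $P\cap X$ is dense in $P$.

If $x^*\ne0$, then $\sigma_P(x^*)=\max_i|\langle x^*,u_i\rangle|$ is positive, and this maximum is attained on a finite set of indices. A point $\sum a_iu_i$ of $P$ can maximize $x^*$ only if $a$ vanishes outside that finite set. Thus every support point of $P$ belongs to $X$.

Consider the bounded closed convex set $C:=(P-p)\cap X$ in $X$. We have $p-p_n=\sum_{k>n}2^{-k}w_k\in2^{-n}P$. So, for $v\in P\cap X$, the points $(1-2^{-n})v-p_n$ belong to $C$, and they converge to $v-p$. Therefore $\widehat C=P-p$. If $x\in C$ were a support point of $C$, then $x+p$ would be a support point of $P$. This would give $p\in X$, a contradiction. $\square$

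**Theorem 3.3** *Let $X$ be a proper dense subspace of at most countable codimension in a WCG Banach space $E$. Then $X$ contains a bounded closed convex supportless set.*

*Proof* Say that a dense subspace $Y$ of $E$ *captures* a set $A\subset E$ if $A$ lies in the closed span of a weakly null family of elements of $Y$. By Proposition 3.3, it suffices to show that $X$ captures $E$.

A countable union of captured sets is captured: rescale the $n$th family so that its norms are at most $1/n$. A point $\lim y_n$ with $y_n\in Y$ is captured by means of the family $(y_n/n)$. Hence all countable sets are captured.

We claim that if a dense subspace $Y$ is a hyperplane of a subspace $Y'\subset E$, then $Y$ captures every weakly null family $(u_i)_{i\in I}$ in $Y'$. Write $Y=\ker\psi$ with a linear functional $\psi$ on $Y'$. The vectors with $\psi(u_i)=0$ are captured. So it is enough to treat each index set $I_n:=\{i\mid|\psi(u_i)|\ge1/n\}$, and we may assume that $I_n$ is infinite.

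The vectors $u_i/\psi(u_i)$, $i\in I_n$, form a weakly null family, which we reindex as $(v_{j,k})_{(j,k)\in J\times\mathbb N}$. The differences $v_{j,k}-v_{j,k+1}$ form a weakly null family in $Y$. Their closed span contains every $v_{j,k}-v_{j,l}$. Letting $l\to\infty$, we see that it contains the weak limit $v_{j,k}$. This proves the claim.

Now write $E=\bigcup_{k\ge0}X_k$, where $X_0=X$ and $X_k$ has codimension at most one in $X_{k+1}$. By the claim and induction on $k$, the space $X$ captures every weakly null family in $X_k$. The family given by Proposition 2.2 is a countable union of such families. Thus $X$ captures $E$. $\square$

*Remark 3.1* Definition 2.1 allows a supporting functional to be constant on the set, and this is essential in Theorem 3.2. Indeed, every incomplete normed space has a closed separable incomplete subspace, to which Fonf's theorem applies. If the closed affine hull of $C$ is the whole space, then no supporting functional is constant on $C$. These are the sets for which Theorem 3.2 has its real content.

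## 4 Normal and metric qualification conditions

In the proofs of this section we translate the reference point to the origin. For a convex set $\Omega\subset X$ containing $0$, put $\Omega_1:=\Omega\cap\mathbb B_X$. The closure of $\Omega_1$ in $E$ is $\widehat\Omega_1:=\widehat\Omega\cap\mathbb B_E$. The function $\sigma_{\Omega_1}$ is nonnegative, and it vanishes exactly on $N(0;\Omega)$.

The first two lemmas follow classical arguments of Robinson [20]. See also [16] for related intersection rules for convex sets.

**Lemma 4.1** *Let $C,D\subset X$ be convex sets containing $0$. If $\eta\mathbb B_X\subset C_1-D_1$ for some $\eta>0$, then $(Q_1)$ holds at $0$.*

*Proof* Let $\|x\|<1$, and take $c\in C$ and $b\in D$ with $\|x-c\|<1$. Then $\|c\|\le2$. If $t:=\|c-b\|>0$, write $\eta(b-c)/t=c'-b'$ with $c'\in C_1$ and $b'\in D_1$. The point
$$w:=\frac{\eta c+tc'}{\eta+t}=\frac{\eta b+tb'}{\eta+t}$$
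belongs to $C\cap D$ and satisfies $\|w-c\|\le3t/\eta$. If $t=0$, take $w:=c$. In both cases,
$$d(x,C\cap D)\le\|x-c\|+\frac3\eta\big(\|x-c\|+\|x-b\|\big).$$
Taking infima over $c$ and $b$ gives $(Q_1)$. $\square$

**Lemma 4.2** *Let convex sets $C,D\subset X$ satisfy $(Q_0)$ at $0$, and let $\widehat C$ be SNC at $0$ as a subset of $E$. Then, for some $\eta>0$,*
$$2\eta\|x^*\|\le\sigma_{C_1}(x^*)+\sigma_{D_1}(-x^*)\qquad\forall x^*\in X^*,\tag{4.1}$$
*and $\eta\mathbb B_E\subset\widehat C_1-\widehat D_1$.*

*Proof* If (4.1) fails for every $\eta>0$, there are unit vectors $x_k^*$ with $\sigma_{C_1}(x_k^*)\to0$ and $\sigma_{D_1}(-x_k^*)\to0$. By $(Q_0)$, their only weak* cluster point is $0$, so the sequence is weak* null. Proposition 2.1(ii), applied to $\widehat C_1$ with $y=0$, gives $y_k\to0$ and $y_k^*\in N(y_k;\widehat C_1)$ with $\|y_k^*-x_k^*\|\to0$. This contradicts the SNC property of $\widehat C$.

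By (4.1) and separation, $2\eta\mathbb B_E$ lies in the closure of $C_1-D_1$, hence in $C_1-D_1+\eta\mathbb B_E$. Iterating this inclusion, we write any $x\in\eta\mathbb B_E$ as $\sum_{n\ge1}2^{-n}(c_n-b_n)$ with $c_n\in C_1$ and $b_n\in D_1$. Thus $x\in\widehat C_1-\widehat D_1$. $\square$

The next lemma returns from $E$ to $X$. Its hypothesis is a dual form of the CEL property; compare the characterizations of Borwein, Lucet and Mordukhovich [5].

**Lemma 4.3** *Let convex sets $C,D\subset X$ satisfy $(Q_0)$ at $0$, and let $C$ be closed. Suppose that, for some compact set $K\subset E$ and some $\delta>0$,*
$$\delta\|x^*\|\le\sigma_{C_1}(x^*)+|x^*|_K\qquad\forall x^*\in X^* .\tag{4.2}$$
*Then $(Q_1)$ holds at $0$.*

*Proof* Replace $K$ by the absolutely convex hull of a finite $\delta/2$-net for $K$ taken from $X$, and replace $\delta$ by $\delta/2$. We may thus assume that $K$ is a symmetric polytope in $X$. Let $L:=\operatorname{span}K$. The set $\widehat C_1+K$ is closed and convex, so it contains $\delta\mathbb B_E$ by (4.2). Since $K\subset X$ and $C$ is closed, we obtain
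$$\delta\mathbb B_X\subset C_1+K .\tag{4.3}$$

A unit normal $x^*$ to $\widehat C$ at $x$ satisfies $\sigma_{C_1}(x^*)\le\|x\|$. Bounded weak* null sequences converge uniformly on $K$. Hence (4.2) shows that $\widehat C$ is SNC at $0$. By Lemma 4.2, the closure of the convex set $A:=C_1-D_1$ contains $2\beta K$ for some $\beta>0$. Using (4.3) and $C_1\subset A$, we get
$$2\beta K\subset A+\beta\delta\mathbb B_X\subset(1+\beta)A+\beta K .$$
Consequently $2\beta K\subset A'+\beta K$, where $A':=\big((1+\beta)A\big)\cap L$. Comparing support functions, we see that the closure of $A'$ contains $\beta K$, which is a neighborhood of $0$ in $L$.

In the finite-dimensional space $L$, a convex set and its closure have the same interior. Therefore $K\subset\alpha A$ for some $\alpha>0$. Now (4.3) gives $\delta\mathbb B_X\subset(1+\alpha)A$, and Lemma 4.1 applies. $\square$

**Theorem 4.1** *Let convex subsets $C,D$ of a normed space $X$ satisfy $(Q_0)$ at $\bar x$. Then $(Q_1)$ and the intersection rule (2.1) hold at $\bar x$ in each of the following cases:*

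(i) *$C$ is closed, and CEL at $\bar x$;*

(ii) *$X$ is complete, $C$ and $D$ are closed, and $C$ is SNC at $\bar x$.*

*Proof* In case (i), Definition 2.3(ii) gives $t\delta\mathbb B_X\subset C_1+tK$ for small $t>0$. This implies an estimate of the form (4.2), so Lemma 4.3 applies. Case (ii) follows from Lemmas 4.2 and 4.1. The rule (2.1) then follows from Proposition 2.4. $\square$

*Remark 4.1* Case (i) removes from [12, Proposition 3.10 and Theorem 3.7] both the completeness of the space and the closedness of the second set. Case (ii) uses only standard arguments and is recorded for comparison.

*Example 4.1* The closedness of $C$ cannot be omitted in any infinite-dimensional normed space. Let $C$ be the kernel of a discontinuous linear functional $\psi$, and let $D:=\mathbb Ru$ with $\psi(u)=1$. Choose $y_n\to0$ with $\psi(y_n)=n$. The set $K:=\bigcup_n[-y_n,y_n]$ is compact, and $X=C+tK$ for all $t>0$. So $C$ is CEL at $0$. Condition $(Q_0)$ holds because $C$ is dense. But $C\cap D=\{0\}$, so (2.1) fails, and with it $(Q_1)$.

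We turn to SNC sets in incomplete spaces. There are two obstacles to applying Theorem 4.1(ii) in the completion. The set $\widehat C$ may have normals at points outside $X$ which destroy the SNC property, and $C\cap D$ may fail to be dense in $\widehat C\cap\widehat D$. The first obstacle is removed by Proposition 3.1.

**Proposition 4.1** *Let $X$ be a Bernstein subspace of a Banach space $E$ which is not WCG, and let a closed convex set $C\subset X$ be SNC at $0\in C$. Then the closed span $Z$ of $C$ in $E$ has finite codimension, and $\widehat C$ is SNC at $0$.*

*Proof* If $E/Z$ were infinite-dimensional, Proposition 2.3 would give a weak* null sequence of unit vectors in $Z^\perp\subset N(0;C)$. Hence $Z$ has finite codimension, and so it is not WCG. It follows that $W:=\widehat C_1$ is not weakly compact. Fix $z$, $m$ and $\gamma$ for this set as in Subsection 3.1.

Suppose that $\widehat C$ is not SNC at $0$. Then there are $x_k\in W$ with $x_k\to0$ and a weak* null sequence of unit normals $x_k^*\in N(x_k;W)$. Choose unit vectors $e_k$ with $\langle x_k^*,e_k\rangle>1/2$. We may assume that $\langle z,x_k^*\rangle\to\ell\in\mathbb R$. Then $\tau_k:=\gamma(x_k^*)+1/k\to-\ell$.

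We shall choose sets $G_k$ that satisfy the assumptions of Proposition 3.1 and have two further properties:

(a) $\inf_{u^*\in G_k}|u^*|_K=0$ for every compact set $K\subset E$;

(b) if $t_k\in[0,\tau_k]$ and $u_k^*\in\mathrm{cl}^*G_k$, then $t_ku_k^*\xrightarrow{w^*}0$ and $t_k\langle u_k^*,e_k\rangle\to0$.

Case 1: $\ell=0$. Let $G_k:=\{u^*\mid\|u^*\|\le m,\ \langle z,u^*\rangle\ge1\}$. Then (a) follows from Lemma 3.1, and (b) follows from $\tau_k\to0$.

Case 2: $\ell\ne0$. Choose $n_k\ge k$ such that $(2/\ell)\langle z,x_n^*\rangle\ge1$ and $|\langle x_n^*,e_k\rangle|\le1/k$ for all $n\ge n_k$. Let $G_k$ be the convex hull of $\{(2/\ell)x_n^*\mid n\ge n_k\}$. Property (a) holds because $x_n^*\to0$ uniformly on compact sets. Property (b) holds because $(\tau_k)$ is bounded and
$$|\langle u_k^*,x\rangle|\le\frac2{|\ell|}\sup_{n\ge n_k}|\langle x_n^*,x\rangle|\qquad\forall x\in E .$$

Apply Proposition 3.1 to $G_k$, $x_k$, $x_k^*$ and $\varepsilon=1/k$. By (a), the resulting bounded closed set $T_k$ is nowhere finite-dimensional. So it contains a point $y_k\in X$. We have $y_k\in C$ and $y_k\to0$, and there are $y_k^*\in N(y_k;W)$ with
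$$\|y_k^*-x_k^*-t_ku_k^*\|\le1/k$$
for some $t_k$ and $u_k^*$ as in (b). Thus $y_k^*\xrightarrow{w^*}0$ and $\liminf_k\langle y_k^*,e_k\rangle\ge1/2$. Since $N(y_k;W)=N(y_k;C)$ for large $k$, this contradicts the SNC property of $C$. $\square$

**Theorem 4.2** *Let $X$ be a Bernstein subspace of a Banach space $E$ which is not WCG. Let $C,D\subset X$ be closed convex sets, one of which is SNC at $\bar x\in C\cap D$. Then $(Q_0)$ at $\bar x$ implies $(Q_1)$ and the intersection rule (2.1) at $\bar x$.*

*Proof* Let $C$ be SNC at $\bar x=0$. By Proposition 4.1 and Lemma 4.2,
$$\eta\mathbb B_E\subset\widehat C_1-\widehat D_1\tag{4.4}$$
for some $\eta>0$. In view of Proposition 2.4, it suffices to prove $(Q_1)$.

Case 1: $\widehat C\cap\widehat D$ is infinite-dimensional. By (4.4) and Lemma 4.1, the sets $\widehat C$ and $\widehat D$ satisfy $(Q_1)$ in $E$. By Lemma 3.2(i), the set $C\cap D=X\cap\widehat C\cap\widehat D$ is dense in $\widehat C\cap\widehat D$. Hence the three distance functions for $C,D$ coincide on $X$ with those for $\widehat C,\widehat D$, and $(Q_1)$ follows.

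Case 2: $\widehat C\cap\widehat D$ is finite-dimensional. Then $K_0:=\widehat C_1\cap\widehat D_1$ is compact, and we verify (4.2). Given $c\in C_1$, use (4.4) to write $-\eta c=c'-b'$ with $c'\in\widehat C_1$ and $b'\in\widehat D_1$. We have
$$\frac{b'}{1+\eta}=\frac{c'+\eta c}{1+\eta}\in K_0 .$$
Therefore
$$\eta\,\sigma_{C_1}(-x^*)\le\sigma_{C_1}(x^*)+(1+\eta)|x^*|_{K_0}\qquad\forall x^*\in X^* .\tag{4.5}$$

By Proposition 4.1, the closed span of $C$ has a finite-dimensional complement $L$ in $E$. The sets $\widehat C$ and $\widehat C_1+\mathbb B_L$ satisfy $(Q_0)$ at $0$, because any functional in the intersection of the two cones vanishes on $C$ and on $L$. Lemma 4.2, applied to this pair in $E$, gives $\eta'>0$ with
$$2\eta'\|x^*\|\le\sigma_{C_1}(x^*)+\sigma_{C_1}(-x^*)+|x^*|_{\mathbb B_L}\qquad\forall x^*\in X^* .$$
Together with (4.5), this yields (4.2) with $K$ a multiple of $K_0\cup\mathbb B_L$. Lemma 4.3 now gives $(Q_1)$. $\square$

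Supportless sets provide counterexamples in the remaining situations.

*Example 4.2* Let $C$ be a bounded closed convex supportless set in a normed space $X\neq\{0\}$. It is not a singleton. Let $D$ be a line through two of its points, so that $C\cap D=[\bar x,\bar x+u]$ with $u\ne0$. All normal cones to $C$ are trivial. Hence $C$ is SNC at $\bar x$, and $(Q_0)$ holds there. However,
$$N(\bar x;C\cap D)=\{x^*\mid\langle x^*,u\rangle\le0\},\qquad N(\bar x;C)+N(\bar x;D)=\{x^*\mid\langle x^*,u\rangle=0\}.$$
So (2.1) fails, and $(Q_1)$ fails by Proposition 2.4.

To summarize, consider the following properties of a nonzero normed space.

- $(P_1)$ Every nonempty bounded closed convex subset has a support point.
- $(P_2)$ The support points of every closed convex subset are dense in its boundary.
- $(P_3)$ For any two closed convex subsets, one of which is SNC at a common point, $(Q_0)$ implies $(Q_1)$ at that point.
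- $(P_4)$ For any two such subsets, $(Q_0)$ implies the intersection rule (2.1).

**Theorem 4.3**

(i) *For a nonzero separable normed space, each of $(P_1)$–$(P_4)$ is equivalent to completeness.*

(ii) *If a Banach space $E$ is WCG, then each of $(P_1)$–$(P_4)$ fails in every proper dense subspace of $E$ of at most countable codimension.*

(iii) *If a Banach space $E$ is not WCG and has density at most $\mathfrak c$, then some dense hyperplane of $E$ has all of $(P_1)$–$(P_4)$.*

*In particular, for each $j\in\{1,2,3,4\}$, an infinite-dimensional Banach space of density at most $\mathfrak c$ is WCG if and only if none of its dense hyperplanes has $(P_j)$.*

*Proof* Banach spaces have all four properties, by Proposition 2.1(i) and Theorem 4.1(ii). A space containing a bounded closed convex supportless set has none of them: this is immediate for $(P_1)$ and $(P_2)$, and follows from Example 4.2 for $(P_3)$ and $(P_4)$.

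A separable normed space contains a norm null sequence with dense span, so (i) follows from Proposition 3.3. Assertion (ii) follows from Theorem 3.3. Assertion (iii) follows from Proposition 3.2 and Theorems 3.2 and 4.2. $\square$

*Remark 4.2* For $(P_1)$ and $(P_2)$, assertion (i) is the combination of [4] and [10]. Assertion (iii) shows that separability cannot be dropped from it: for instance, $\ell_\infty$ has an incomplete hyperplane with all four properties.

We do not know whether the bound on the density can be removed from (iii). Theorems 3.2 and 4.2 do not need it, so the existence of a Bernstein hyperplane would suffice. Dense subspaces of uncountable codimension in a nonseparable WCG space are covered by our results only when Proposition 3.3 applies to them.

## 5 Subdifferentials of optimal value functions

Let $X$ and $Y$ be normed spaces. Let $F:X\rightrightarrows Y$ have a convex graph $\operatorname{Gr}F$, and let $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ be convex. Consider the optimal value function
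$$\mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\},\qquad x\in X .$$
Fix $\bar x\in X$ and $\bar y\in F(\bar x)$ with $\mu(\bar x)=\varphi(\bar x,\bar y)\in\mathbb R$.

We write $\partial$ for the subdifferential of convex analysis. The singular subdifferential and the coderivative are given by
$$\partial^\infty f(\bar x):=\{x^*\mid(x^*,0)\in N((\bar x,f(\bar x));\operatorname{epi}f)\},$$
$$D^*F(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{Gr}F)\}.$$
The SNC and CEL properties are understood at $(\bar x,\bar y)$ for $\operatorname{Gr}F$, and at $\bar w:=(\bar x,\bar y,\varphi(\bar x,\bar y))$ for $\operatorname{epi}\varphi$.

**Proposition 5.1** (See [12, Theorem 4.5]) *If $\operatorname{epi}\varphi$ and $\operatorname{Gr}F\times\mathbb R$ satisfy $(Q_1)$ at $\bar w$, then*
$$\partial\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial\varphi(\bar x,\bar y)}\big\{x^*+D^*F(\bar x,\bar y)(y^*)\big\},\tag{5.1}$$
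$$\partial^\infty\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial^\infty\varphi(\bar x,\bar y)}\big\{x^*+D^*F(\bar x,\bar y)(y^*)\big\}.\tag{5.2}$$

We now obtain these formulas from the pointwise condition
$$\partial^\infty\varphi(\bar x,\bar y)\cap\big(-N((\bar x,\bar y);\operatorname{Gr}F)\big)=\{(0,0)\}.\tag{5.3}$$
In [2] and [12, Theorem 4.7(i)], this is done for Banach spaces and closed data under a CEL assumption.

**Theorem 5.1** *Condition (5.3) implies (5.1) and (5.2) in each of the following cases:*

(i) *$X$ and $Y$ are arbitrary normed spaces, and one of the sets $\operatorname{epi}\varphi$, $\operatorname{Gr}F$ is both closed and CEL;*

(ii) *$X$ and $Y$ are Banach spaces, both sets are closed, and one of them is SNC;*

(iii) *$X$ is finite-dimensional, $Y$ is a Bernstein subspace of a Banach space which is not WCG, both sets are closed, and one of them is SNC.*

*Proof* We have $N(\bar w;\operatorname{Gr}F\times\mathbb R)=N((\bar x,\bar y);\operatorname{Gr}F)\times\{0\}$. Hence (5.3) is condition $(Q_0)$ for $\operatorname{epi}\varphi$ and $\operatorname{Gr}F\times\mathbb R$ at $\bar w$. Closedness and the CEL and SNC properties pass from $\operatorname{Gr}F$ to $\operatorname{Gr}F\times\mathbb R$.

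In cases (i) and (ii), Theorem 4.1 gives $(Q_1)$. In case (iii), Lemma 3.2(ii) shows that $X\times Y\times\mathbb R$ is a Bernstein subspace of its completion, which is not WCG. So Theorem 4.2 gives $(Q_1)$. It remains to apply Proposition 5.1. $\square$

The dichotomy of Theorem 4.3 is already visible in programs with one real parameter.

**Theorem 5.2** *For an infinite-dimensional Banach space $E$ of density at most $\mathfrak c$, the following statements are equivalent:*

(i) *$E$ is not WCG;*

(ii) *$E$ has a dense hyperplane $Y$ such that (5.3) implies (5.1) and (5.2) whenever $X$ is finite-dimensional, $\operatorname{epi}\varphi$ and $\operatorname{Gr}F$ are closed and convex, and one of them is SNC.*

*If $E$ is WCG, of any density, then both formulas fail for suitable such data satisfying (5.3), with $X=\mathbb R$ and $Y$ any proper dense subspace of at most countable codimension.*

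*Proof* Proposition 3.2 and Theorem 5.1(iii) show that (i) implies (ii). It remains to prove the last assertion.

By Theorem 3.3, the space $Y$ contains a bounded closed convex supportless set $C$. As in Example 4.2, choose $\bar y\in C$ and $u\ne0$ such that $\bar y+xu\in C$ exactly when $x\in[0,1]$. Let $F(x):=\{\bar y+xu\}$, let $\varphi$ be the indicator function of $\mathbb R\times C$, and let $\bar x:=0$.

Both $\operatorname{Gr}F$ and $\operatorname{epi}\varphi=\mathbb R\times C\times\mathbb R_+$ are closed and convex. The latter set is SNC, because all its normals lie in $\{0\}\times\{0\}\times\mathbb R$. Moreover,
$$\partial\varphi(0,\bar y)=\partial^\infty\varphi(0,\bar y)=\{(0,0)\},\qquad D^*F(0,\bar y)(0)=\{0\}.$$
So (5.3) holds, and the right-hand sides of (5.1) and (5.2) equal $\{0\}$. On the other hand, $\mu$ is the indicator function of $[0,1]$, and $\partial\mu(0)=\partial^\infty\mu(0)=(-\infty,0]$. $\square$

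## References

1. Amir, D., Lindenstrauss, J.: The structure of weakly compact sets in Banach spaces. Ann. of Math. 88, 35–46 (1968)
2. An, D.T.V., Jourani, A.: Subdifferentials of the marginal functions in parametric convex optimization via intersection formulas. J. Optim. Theory Appl. 192, 82–96 (2022)
3. Bernstein, F.: Zur Theorie der trigonometrischen Reihe. Leipz. Ber. 60, 325–338 (1908)
4. Bishop, E., Phelps, R.R.: The support functionals of a convex set. In: Proc. Sympos. Pure Math., vol. VII, pp. 27–35. Amer. Math. Soc., Providence (1963)
5. Borwein, J.M., Lucet, Y., Mordukhovich, B.S.: Compactly epi-Lipschitzian convex sets and functions in normed spaces. J. Convex Anal. 7, 375–393 (2000)
6. Borwein, J.M., Tingley, D.W.: On supportless convex sets. Proc. Amer. Math. Soc. 94, 471–476 (1985)
7. Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. 16, 605–611 (1965)
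8. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324–353 (1974)
9. Fabian, M., Mordukhovich, B.S.: Sequential normal compactness versus topological normal compactness in variational analysis. Nonlinear Anal. 54, 1057–1067 (2003)
10. Fonf, V.P.: On supportless convex sets in incomplete normed spaces. Proc. Amer. Math. Soc. 120, 1173–1176 (1994)
11. Henrion, R., Jourani, A.: Subdifferential conditions for calmness of convex constraints. SIAM J. Optim. 13, 520–534 (2002)
12. Huong, V.T., An, D.T.V., Xu, H.-K.: Subdifferentials of optimal value functions under metric qualification conditions. J. Global Optim. 88 (2024)
13. James, R.C.: Weakly compact sets. Trans. Amer. Math. Soc. 113, 129–140 (1964)
14. Josefson, B.: Weak sequential convergence in the dual of a Banach space does not imply norm convergence. Ark. Mat. 13, 79–89 (1975)
15. Klee, V.L.: Extremal structure of convex sets. II. Math. Z. 69, 90–104 (1958)
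16. Mordukhovich, B.S., Nam, N.M.: Extremality of convex sets with some applications. arXiv:1608.07726 (2016)
17. Mycielski, J.: Independent sets in topological algebras. Fund. Math. 55, 139–147 (1964)
18. Ngai, H.V., Théra, M.: Metric inequality, subdifferential calculus and applications. Set-Valued Anal. 9, 187–216 (2001)
19. Nissenzweig, A.: w* sequential convergence. Israel J. Math. 22, 266–272 (1975)
20. Robinson, S.M.: Regularity and stability for convex multivalued functions. Math. Oper. Res. 1, 130–143 (1976)
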